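# Polylogarithmic approximation of maximal tolerances in totally unimodular and generalized network programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the costs or the right-hand sides of a linear program may vary, simultaneously and independently, before the support of a given optimal solution or the optimal partition changes. Under degeneracy the maximal tolerance is NP-hard to compute, and the known general algorithms lose a factor of roughly the square root of the dimension. We prove that one linear program yields a safe symmetric tolerance within a factor $O(\log^{5/2}N)$ of the maximal one whenever the constraint matrix is totally unimodular. Here $N$ is the number of rows plus columns, and the degeneracy is arbitrary. The same holds for generalized networks and for systems with two variables per inequality. With $r$ arbitrary additional rows and columns the factor is $O((\log N+\sqrt r)\log^{3/2}N)$. The proof extends the logarithmic localization of electrical flows from graphs to all regular matroids and to networks with gains. Conversely, the totally unimodular case contains the sparsest cut problem and inherits its inapproximability, and our linear program can lose a factor $\Omega(\log N)$.

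**Keywords:** *Linear programming, tolerance analysis, degeneracy, total unimodularity, regular matroids, electrical flows.*

**Notation**

| | |
|---|---|
| $A_P$, $x_P$ | the columns of $A$, or the entries of $x$, indexed by $P$ |
| $\lvert A\rvert$ | the entrywise absolute value |
| $\lVert\cdot\rVert$ | the Euclidean norm, or the spectral norm of a matrix |
| $\Pi_V$ | the orthogonal projection onto a subspace $V$ |
| $e_i$ | the $i$-th unit vector |
| $\log$, $\ln$ | the binary and the natural logarithm |
| $\operatorname{Ent}(a)$ | $\sum_j a_j^2\ln(\lVert a\rVert^2/a_j^2)$, summed over $a_j\ne0$ |

## 1 Introduction

The tolerance approach of Wendell [28] gives ranges in which many coefficients of a linear program may move at once. For a fixed basis the maximal tolerance has a closed formula. At a degenerate solution this formula can give zero for every basis although the solution itself is very stable. Hladík [13] therefore studied tolerances for the support set and the optimal partition. His method enumerates the extremal directions of a cone, and he proved that the maximal tolerance is NP-hard to compute.

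This leaves the question of which programs admit good tolerances at polynomial cost. It matters most for network and transportation models [2, 22] and their relatives, where degeneracy is common. For 0–1 problems that can be optimized efficiently, the tolerance is computable exactly [7], because each variable can leave its value in only one direction. In general one has to inscribe a box in a convex set. Oracle algorithms do this within a factor of about the square root of the dimension, and they cannot do substantially better [6, 10]. We know of no published improvement for general totally unimodular programs.

We obtain a polylogarithmic factor for these programs and for two classes with arbitrary real entries. The method lets the dual solution depend affinely on the perturbation. This device is standard in robust optimization [4] and in polytope containment [15, 23]. Our contribution is its analysis, which has two parts.

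First, for every linear program we bound the loss in terms of one scale-invariant number. This number measures the entrywise absolute values of the projection matrices familiar from interior point methods. The argument plays the role that Bourgain's embedding [5] plays in the approximate max-flow min-cut theorems [3, 17], but it needs no metric space.

Second, we show that this number is logarithmic in our three classes. For graphs this is the localization of electrical flows. It was proved with the bound $O(\log^2 n)$ by Schild, Rao & Srivastava [24] and sharpened to $O(\log n)$ by Gurel-Gurevich, Nachmias & Sachdeva [12]. We adapt the heat kernel and entropy argument of [12] to networks with gains. We then carry it through Seymour's decomposition [25], losing only a constant factor.

Section 2 treats a general cone and proves the first part. Section 3 proves the second. Section 4 derives the main result (Theorem 5) and the lower bounds (Theorem 6). All tolerance intervals are symmetric about the nominal values, and the constraint matrix is not perturbed.

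## 2 General approach

Let $L\subseteq\mathbb R^n$ be a subspace and $Z\subseteq\{1,\dots,n\}$. Consider the cone and its dual

$$C:=\{z\in L\mid z_Z\ge0\},\qquad K:=L^\perp+\{s\ge0\mid s_j=0\ \ \forall j\notin Z\}.$$

Fix $c\in K$. A vector $t\ge0$ is *admissible* if $\gamma\in K$ whenever $|\gamma-c|\le t$. Equivalently,

$$c^Tz\ge t^T|z|\qquad\forall z\in C. \tag{1}$$

Let $\mathcal T$ be the set of admissible vectors. For rates $c^\Delta\ge0$, the *maximal tolerance* is $\delta^*:=\sup\{\delta\ge0\mid\delta c^\Delta\in\mathcal T\}$.

### 2.1 Certified tolerances

We call $t\ge0$ *certified* if there are $s^0,s^1,\dots,s^n\in\mathbb R^n$, all vanishing outside $Z$, such that

$$s^0\in c+L^\perp,\qquad s^i\in t_ie_i+L^\perp\quad(i=1,\dots,n),\qquad \sum_{i=1}^n|s^i|\le s^0. \tag{2}$$

Let $\mathcal T^\circ$ be the set of certified vectors. With auxiliary variables for the absolute values, (2) is a system of $O(n^2)$ linear constraints in $O(n^2)$ unknowns, including $t$. Hence

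$$\delta^\circ:=\sup\{\delta\ge0\mid\delta c^\Delta\in\mathcal T^\circ\} \tag{3}$$

is the value of one linear program.

The *localization constant* of $L$ is

$$\lambda(L):=\sup_D\big\|\,|\Pi_{DL}|\,\big\|,$$

where $D$ runs over the positive diagonal matrices. It is used only in the analysis and need not be computed.

**Theorem 1.** *Put $\alpha:=14\max(1,\lambda(L))\log^{3/2}(2n)$. Then $\mathcal T^\circ\subseteq\mathcal T\subseteq\alpha\mathcal T^\circ$. In particular, $\delta^\circ\le\delta^*\le\alpha\delta^\circ$.*

### 2.2 Auxiliary results

For an index set $J$, the *restriction* of $L$ to $J$ is $\{\xi_J\mid\xi\in L\}$. The *section* of $L$ on $J$ is $\{\xi_J\mid\xi\in L,\ \xi_j=0\ \forall j\notin J\}$.

**Lemma 1.**

1. *Multiplying a coordinate by a nonzero number, duplicating a coordinate, or appending a zero coordinate does not increase $\lambda$.*
2. *$\lambda(L^\perp)\le\lambda(L)+1$.*
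3. *Passing to a restriction or a section does not increase $\lambda$.*
4. *If $L'\subseteq L$ has codimension at most $r$ in $L$, then $|\lambda(L)-\lambda(L')|\le\sqrt r$.*

*Proof.* 1. Only duplication needs an argument. Every scaling of the new space has the form $UDL$, where $U\ge0$ has orthonormal columns. Its projection is $U\Pi_{DL}U^T$.

2. We have $\Pi_{DL^\perp}=I-\Pi_{D^{-1}L}$.

3. Take a basis of the vectors of $DL$ supported in $J$, and extend it to a basis of $DL$. Multiply the coordinates outside $J$ by $\tau$, divide the added basis vectors by $\tau$, and let $\tau\to\infty$. The limit is a basis of the direct sum of the section of $DL$ on $J$ and its restriction to the complement of $J$. So the projections converge to a block diagonal matrix whose blocks are the projections onto these two spaces.

4. The matrix $\Pi_{DL}-\Pi_{DL'}$ is an orthogonal projection of rank at most $r$. Its absolute value has Frobenius norm at most $\sqrt r$. □

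**Lemma 2.** *A vector $t\ge0$ is not certified if and only if there are $z\in C$ and $\xi^1,\dots,\xi^n\in L$ with*

$$|\xi^i_Z|\le z_Z\quad(i=1,\dots,n),\qquad c^Tz<\sum_i t_i\xi^i_i. \tag{4}$$

*Proof.* Write the last condition of (2) as $-f^i\le s^i_Z\le f^i$ and $\sum_if^i\le s^0_Z$. By the Farkas lemma, infeasibility means that some combination

$$z^Ts^0-\sum_i(\xi^i)^Ts^i+\sum_i(p^i+q^i-z_Z)^Tf^i$$

is a negative constant as $f^i$, $s^0\in c+L^\perp$ and $s^i\in t_ie_i+L^\perp$ vary. Here $p^i,q^i,z_Z\ge0$ and $\xi^i_Z=p^i-q^i$, and the entries of $z,\xi^i$ outside $Z$ are free. The combination is constant exactly when $p^i+q^i=z_Z$ and $z,\xi^i\in L$. Its value is then $c^Tz-\sum_it_i\xi^i_i$. □

### 2.3 Quality of the certified tolerances

In (4), each coordinate has its own vector $\xi^i$. We have to replace these by a single vector.

Call $L$ *tight* if for each $i$ there is $\xi^i\in L$ with $\xi^i_i=\|\xi^i\|_\infty=1$. Throughout this subsection $q:=\lfloor\log(2n)\rfloor$, so that $q\ge1$ and $2^q\ge n$.

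**Lemma 3.** *Let $L$ be tight. Let $u,w\in\mathbb R^n_+$ satisfy $\sum_jw_j\xi_j^2\le\sum_ju_j\xi_j^2$ for all $\xi\in L$. Then*

$$\sum_jw_j\le\big(8q\lambda(L)\big)^2\sum_ju_j.$$

*Proof.* By continuity we may assume $u>0$, and we may assume $w\neq0$. Put $\lambda:=\lambda(L)\ge1$ and $R:=(\sum_jw_j)^{1/2}(\sum_ju_j)^{1/2}$.

Choose a basis $(v^k)$ of $L$ that is orthonormal for the weights $u$ and orthogonal for the weights $w$. By assumption, $\sigma_k:=\sum_jw_j(v^k_j)^2\in[0,1]$. For $\varepsilon\ge0$ define

$$G(\varepsilon):=\sum_k\frac{v^k(v^k)^T}{1+\varepsilon\sigma_k},\qquad \varphi(\varepsilon):=\sum_{i,j}w_i\,G_{ij}(\varepsilon)\,u_j\,\xi^i_j,$$

where the $\xi^i$ come from tightness. We use three properties of $\varphi$.

First, $G(0)\operatorname{diag}(u)$ is the identity on $L$. Hence $\varphi(0)=\sum_iw_i$.

Second, let $\varepsilon>0$ and $D:=\operatorname{diag}(u+\varepsilon w)^{1/2}$. Then $DG(\varepsilon)D=\Pi_{DL}$. Since $w_i/D_{ii}\le\sqrt{w_i/\varepsilon}$ and $u_j/D_{jj}\le\sqrt{u_j}$, we get

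$$|\varphi(\varepsilon)|\le\sum_{i,j}\sqrt{w_i/\varepsilon}\;|\Pi_{DL}|_{ij}\sqrt{u_j}\le\frac{\lambda R}{\sqrt\varepsilon}. \tag{5}$$

Third, $\varphi(\varepsilon)=\sum_k\nu_k/(1+\varepsilon\sigma_k)$, where by the Cauchy–Schwarz inequality

$$|\nu_k|\le\Big(\sum_iw_i|v^k_i|\Big)\Big(\sum_ju_j|v^k_j|\Big)\le R.$$

Let $p$ be the Taylor polynomial of $\varphi$ at $0$ of degree at most $q-1$. On $[0,\frac12]$ we have $|\varphi-p|\le nR2^{-q}\le R$.

We now extrapolate (5) to $\varepsilon=0$. Let $M$ be the maximum of $|p|$ on $[0,\frac12]$, attained at $\varepsilon_0$. Markov's inequality for polynomials gives $|p'|\le4q^2M$ on this interval. Thus $|p(\varepsilon_1)|\ge M/2$ at $\varepsilon_1:=\max(\varepsilon_0,1/(8q^2))$. By (5),

$$\sum_iw_i=p(0)\le M\le2\big(R+\sqrt8\,q\lambda R\big)\le8q\lambda R.$$

Dividing by $(\sum_iw_i)^{1/2}$ and squaring finishes the proof. □

The next step is a Gaussian rounding as in [19]. For the space of potential differences of a graph, statements of this type are known as dominated $\ell_1$-embeddings [18].

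**Lemma 4.** *Let $L$ be tight and $t\ge0$. There is $\xi\in L$ with $\|\xi\|_\infty\le1$ and $t^T|\xi|\ge\alpha^{-1}\sum_jt_j$.*

*Proof.* Put $\beta:=9q\lambda(L)$. We claim that the convex cone generated by the vectors $(\xi_1^2,\dots,\xi_n^2)$, $\xi\in L$, meets the box $[\beta^{-2},1]^n$.

Otherwise some nonzero linear functional is nonpositive on the cone and nonnegative on the box. Write it as $w-u$, where $w,u\ge0$ have disjoint supports. Then Lemma 3 applies, while $\beta^{-2}\sum_jw_j\ge\sum_ju_j$. These force $u=w=0$, a contradiction.

Hence there is a centered Gaussian vector $g\in L$ whose coordinates have variances in $[\beta^{-2},1]$. It satisfies

$$\mathbb E\,t^T|g|\ge\sqrt{2/\pi}\;\beta^{-1}\sum_jt_j,\qquad \mathbb E\,\|g\|_\infty\le\sqrt{2\ln(2n)}.$$

Since $\beta\sqrt{\pi\ln(2n)}\le\alpha$, some outcome $g\ne0$ has $t^T|g|\ge\alpha^{-1}\|g\|_\infty\sum_jt_j$. Take $\xi:=g/\|g\|_\infty$. □

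*Proof of Theorem 1.* Let $t$ be certified, and let $\gamma=c+\sum_i\theta_it_ie_i$ with $|\theta_i|\le1$. The vector $s^0+\sum_i\theta_is^i$ is nonnegative, vanishes outside $Z$, and lies in $\gamma+L^\perp$. So $\gamma\in K$, and $t$ is admissible.

Now suppose that $t$ is not certified. We show that $\alpha t$ is not admissible. Take $z,\xi^i$ from Lemma 2 and put $d_j:=\max_i|\xi^i_j|$. Then $d_Z\le z_Z$ and $t^Td>c^Tz\ge0$.

Take the section of $L$ on $\{j\mid d_j>0\}$ and divide its $j$-th coordinate by $d_j$. The vectors $\pm\xi^i$ show that the resulting space is tight. By Lemma 1, its localization constant is at most $\lambda(L)$. Lemma 4, applied with the weights $t_jd_j$, gives $\xi\in L$ with

$$|\xi|\le d,\qquad \alpha\,t^T|\xi|\ge t^Td.$$

Both $z+\xi$ and $z-\xi$ lie in $C$. If $\alpha t$ were admissible, (1) would give

$$2c^Tz\ge\alpha\,t^T\big(|z+\xi|+|z-\xi|\big)\ge2\alpha\,t^T|\xi|\ge2t^Td>2c^Tz.\qquad\square$$

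## 3 Bounds on the localization constant

The norm of $|\Pi|$ is the maximum of $a^T|\Pi|a$ over unit vectors $a\ge0$. For such vectors $\operatorname{Ent}(a)\le\ln n$. We keep the entropy in our bounds because its chain rule prevents the losses from accumulating in Section 3.2.

### 3.1 Two nonzero entries per column

**Theorem 2.** *Let $B$ be a real matrix with $n$ columns, each having at most two nonzero entries, and let $V$ be its row space. Then*

$$a^T|\Pi_V|a\le32\operatorname{Ent}(a)+67\|a\|^2\qquad\forall a\ge0.$$

*Consequently, $\lambda(V)\le67\log(2n)$.*

*Proof.* Column scaling preserves the hypothesis, so the second claim follows from the first. By continuity and homogeneity we may assume $a>0$ and $\|a\|=1$. We may also assume that $B$ is nonzero and has no zero row.

*Step 1: normalization.* Suppose first that no column has two nonzero entries of the same sign. Then $Q:=BB^T$ is positive semidefinite with nonpositive off-diagonal entries. The Perron–Frobenius theorem, applied to each irreducible block, gives $\psi>0$ with $Q\psi\ge0$. Scale the rows of $B$ by $\psi$. This does not change $V$, and now the row sums $\kappa_x$ of $Q$ are nonnegative.

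After changing the signs of some columns, each column $j$ acts as

$$(B^Tf)_j=\alpha_jf_x-\beta_jf_y,\qquad\alpha_j\ge\beta_j\ge0.$$

We call the rows $x=x(j)$ and $y=y(j)$ the *ends* of $j$, and take $y=x$ if $\beta_j=0$. Then

$$f^TQf'=\sum_j\alpha_j\beta_j(f_x-f_y)(f'_x-f'_y)+\sum_x\kappa_xf_xf'_x. \tag{6}$$

Pick a column $j$ with probability $a_j^2$, and then one of its two ends uniformly. Let $\mu>0$ be the distribution of the resulting row. Its entropy is at most $\operatorname{Ent}(a)+\ln2$. Put $M:=\operatorname{diag}(\mu)$.

*Step 2: the heat flow.* For a row $v$, let

$$h^v(\tau):=\exp(-\tau M^{-1}Q)\,e_v/\mu_v,\qquad\tau\ge0.$$

The sign pattern of $Q$ gives $h^v\ge0$. The mass $\mu^Th^v$ starts at $1$ and has derivative $-\kappa^Th^v\le0$.

With $W:=M^{-1/2}B$ we have $\sqrt{\mu_v}\,B^Th^v=W^T\exp(-\tau WW^T)e_v$. The singular value decomposition of $W$ gives

$$\Pi_V=2\int_0^\infty W^T\exp(-2\tau WW^T)W\,d\tau=2\sum_v\mu_v\int_0^\infty(B^Th^v)(B^Th^v)^T\,d\tau.$$

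Therefore

$$a^T|\Pi_V|a\le2\sum_v\mu_v\int_0^\infty\big(a^T|B^Th^v|\big)^2d\tau. \tag{7}$$

*Step 3: the integrand.* Fix $v$ and write $h:=h^v(\tau)$. Define entrywise $\rho:=\sqrt{1+h}$ and $g:=h/\rho=\rho-1/\rho$. Then

$$0\le g\le\rho,\qquad g^2\le h,\qquad|\rho_x-\rho_y|\le|g_x-g_y|\le2|\rho_x-\rho_y|.$$

We have $(B^Th)_j=\rho_x(B^Tg)_j+\beta_jg_y(\rho_x-\rho_y)$. Since $\beta_j\le\sqrt{\alpha_j\beta_j}$, this yields

$$|(B^Th)_j|\le\rho_x|(B^Tg)_j|+\rho_y\sqrt{\alpha_j\beta_j}\,|g_x-g_y|.$$

Moreover, $\sum_ja_j^2(\rho_x^2+\rho_y^2)=2(1+\mu^Th)\le4$. The Cauchy–Schwarz inequality and (6) now give

$$\big(a^T|B^Th|\big)^2\le8\,g^TQg. \tag{8}$$

Put $\Phi(s):=(1+s)\ln(1+s)$, so that $\Phi'\ge1$ and $\Phi''(s)=1/(1+s)$ for $s\ge0$. Again by the Cauchy–Schwarz inequality,

$$(g_x-g_y)^2\le\Big(\int_{h_y}^{h_x}\frac{ds}{\sqrt{1+s}}\Big)^2\le(h_x-h_y)\big(\Phi'(h_x)-\Phi'(h_y)\big).$$

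Also $g_x^2\le h_x\Phi'(h_x)$. By (6),

$$g^TQg\le\Phi'(h)^TQh=-\frac{d}{d\tau}\sum_x\mu_x\Phi(h_x).$$

The last sum is nonnegative. At $\tau=0$ it equals $(1+\mu_v)\ln(1+1/\mu_v)\le2\ln(2/\mu_v)$. Together with (7) and (8) we obtain

$$a^T|\Pi_V|a\le32\sum_v\mu_v\ln(2/\mu_v)\le32\big(\operatorname{Ent}(a)+2\ln2\big). \tag{9}$$

*Step 4: arbitrary signs.* Form a matrix $\tilde B$ with rows $(x,\pm)$ and columns $(j,\pm)$. If column $j$ of $B$ acts as $\alpha f_x+\beta f_y$, let column $(j,\sigma)$ of $\tilde B$ act as

$$|\alpha|\,f_{(x,\ \sigma\operatorname{sgn}\alpha)}-|\beta|\,f_{(y,\ -\sigma\operatorname{sgn}\beta)},$$

omitting zero terms. Then (9) applies to $\tilde B$.

The row space of $\tilde B$ is invariant under exchanging $(j,+)$ and $(j,-)$ for all $j$. Its antisymmetric part is $\{(\xi,-\xi)\mid\xi\in V\}$. Hence its projection $\tilde\Pi$ satisfies

$$(\Pi_V)_{ij}=\tilde\Pi_{(i,+),(j,+)}-\tilde\Pi_{(i,+),(j,-)}.$$

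For $\tilde a:=(a,a)/\sqrt2$ it follows that

$$a^T|\Pi_V|a\le\tilde a^T|\tilde\Pi|\tilde a\le32\big(\operatorname{Ent}(a)+3\ln2\big).\qquad\square$$

### 3.2 Totally unimodular matrices

A subspace is *regular* if it is the row space of a totally unimodular matrix. Its matroid is the column matroid of that matrix. A *sign vector* has entries in $\{0,\pm1\}$. It *conforms* to $\xi$ if each of its nonzero entries equals the sign of the corresponding entry of $\xi$. We use the following classical facts [21, 26, 27].

- A subspace is regular if and only if each of its nonzero vectors of minimal support is a multiple of a sign vector. In that case every vector of the subspace is a nonnegative combination of sign vectors of the subspace that conform to it.
- Restrictions, sections and orthogonal complements of regular subspaces are regular. A basis matrix of a regular subspace that contains an identity matrix of full order is totally unimodular.
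- The supports of the sign vectors of a regular subspace are exactly the cocycles (disjoint unions of cocircuits) of its matroid.
- Two regular subspaces with the same matroid differ only by sign changes of coordinates.

We need Seymour's theorem [25] in the tree form of Dinitz & Kortsarz [9]; see also [11]. A cycle is a disjoint union of circuits.

**Theorem 3 (Seymour, 1980; Dinitz & Kortsarz, 2014).** *For a regular matroid $M$ on $E$ there are a tree and matroids $M_\nu$ on sets $F_\nu$, indexed by its nodes, with the following properties.*

1. *Each $M_\nu$ is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel ones.*
2. *The sets of nonadjacent nodes are disjoint. The sets of adjacent nodes share nothing, or one element that is a loop in neither matroid, or a three-element circuit of both.*
3. *$E$ consists of the elements lying in exactly one $F_\nu$. The cycles of $M$ are the subsets of $E$ that are symmetric differences of cycles of the $M_\nu$.*

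We first pass to real subspaces. Choose a regular subspace $L_\nu\subseteq\mathbb R^{F_\nu}$ with matroid $M_\nu$. Up to signs, it is the row space of an incidence matrix of a directed graph, the orthogonal complement of such a space, or a space of dimension at most $5$. We call such spaces *basic*. Their restrictions are basic as well.

The shared sets are pairwise disjoint. So we can choose the signs so that each $L_\nu$ restricts to the plane $\theta_1+\theta_2+\theta_3=0$ on each of its shared triples. For a subtree, the *glued space* consists of the vectors on the union of its sets $F_\nu$ whose restriction to each $F_\nu$ lies in $L_\nu$. Every vector of one $L_\nu$ extends to the glued space, one node at a time.

**Lemma 5.** *Every glued space is regular. The restriction to $E$ of the glued space of the whole tree has matroid $M$.*

*Proof.* Let $\theta\ne0$ lie in the above plane. At most two nonzero sign vectors of the plane conform to $\theta$. They are linearly independent, and each has a positive coefficient in the expansion of $\theta$.

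Now let $\xi\in L_\nu$ restrict to $\theta$ on a shared triple. Decomposing $\xi$ into conforming sign vectors shows that each of the sign vectors just described extends to a sign vector of $L_\nu$ conforming to $\xi$. The same holds for a single shared element.

Given a nonzero glued vector, start with a nonzero conforming sign vector at one node. Extend it along the tree, using zero whenever it vanishes on the shared set. The result is a nonzero sign vector of the glued space with support inside that of the given vector. This proves regularity.

Taking orthogonal complements over $GF(2)$ in property 3, the cocycles of $M$ are the sets $S\cap E$ such that each $S\cap F_\nu$ is a cocycle of $M_\nu$. These sets $S$ are exactly the supports of glued sign vectors. Indeed, each $S\cap F_\nu$ supports a sign vector of $L_\nu$. Adjacent ones agree on their shared set up to a common sign, and these signs can be adjusted along the tree. The converse is immediate.

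Finally, take a nonzero vector of minimal support in the restriction to $E$, and decompose a preimage into conforming sign vectors. One of them has the same support on $E$. So the minimal nonempty supports are the cocircuits of $M$. □

Next we show that a whole branch of the tree behaves like three resistors.

**Lemma 6.** *Let $L\subseteq\mathbb R^{X\cup Y}$ be regular, where $X=\{1,2,3\}$ is disjoint from $Y$ and $L$ restricts to the plane $\theta_1+\theta_2+\theta_3=0$ on $X$. For every positive diagonal $D$ there are $\omega_1,\omega_2,\omega_3\ge0$ such that, on this plane,*

$$\min\{\|D\xi_Y\|^2\mid\xi\in L,\ \xi_X=\theta\}=\omega_1\theta_1^2+\omega_2\theta_2^2+\omega_3\theta_3^2.$$

*Proof.* Extend $\{1,2\}$ to a basis of the matroid. The corresponding totally unimodular basis matrix of $L$ is

$$\begin{pmatrix}1&0&-1&f^T\\0&1&-1&g^T\\0&0&0&H\end{pmatrix},$$

where $H$ has $k\ge0$ independent rows. The minimum is the squared distance of $D(\theta_1f+\theta_2g)$ from the row space of $HD$. This is a quotient of two Gram determinants. By the Cauchy–Binet formula, it is a nonnegative combination of the squares $(\theta_1p_S+\theta_2q_S)^2$ over $S\subseteq Y$ with $|S|=k+1$, where

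$$p_S:=\det\begin{pmatrix}f_S^T\\H_S\end{pmatrix},\qquad q_S:=\det\begin{pmatrix}g_S^T\\H_S\end{pmatrix}.$$

The minor on the columns $\{3\}\cup S$ equals $\pm(p_S-q_S)$. Thus $p_S$, $q_S$ and $p_S-q_S$ all lie in $\{0,\pm1\}$. Each square is therefore $0$, $\theta_1^2$, $\theta_2^2$ or $(\theta_1+\theta_2)^2=\theta_3^2$. □

**Theorem 4.** *Let $L\subseteq\mathbb R^n$ be regular and $D$ positive diagonal. Then*

$$a^T|\Pi_{DL}|a\le68\big(3\operatorname{Ent}(a)+7\log(2n)\|a\|^2\big)\qquad\forall a\ge0.$$

*Consequently, $\lambda(L)\le680\log(2n)$.*

*Proof.* Every positively scaled basic space $V$ satisfies

$$b^T|\Pi_V|b\le68\big(\operatorname{Ent}(b)+\|b\|^2\big)\qquad\forall b\ge0. \tag{10}$$

For the first two types this follows from Theorem 2 and $|I-\Pi|\le I+|\Pi|$. For the third type, $\Pi_V$ has Frobenius norm at most $\sqrt5$.

We use induction on $n$, the case $n=1$ being trivial. Let $\|a\|=1$. By Lemma 5 we may assume that $L$ is the restriction of a glued space to $E$.

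As in [1], we split at a central node $\nu$, chosen so that each component of the tree without $\nu$ contains at most $n/2$ elements of $E$. Let $E_1,\dots,E_k$ be these sets of elements, and put $E_0:=E\cap F_\nu$. Let $X_i$ be the set that the $i$-th component shares with $\nu$. Let $L^i$ be the glued space of that component, restricted to $X_i\cup E_i$. Write $D_i$ for the block of $D$ on $E_i$.

*Step 1: an orthogonal decomposition.* Put

$$V_i:=\{D_i\xi_{E_i}\mid\xi\in L^i,\ \xi_{X_i}=0\}.$$

This is a scaled regular subspace of $\mathbb R^{E_i}$. Let $h_i(\theta)$ be the shortest of the vectors $D_i\xi_{E_i}$ with $\xi\in L^i$ and $\xi_{X_i}=\theta$. It is linear in $\theta$ and orthogonal to $V_i$. Hence $DL$ is the orthogonal sum of $V_1,\dots,V_k$, padded with zeros, and

$$V_0:=\big\{\big(D_0\eta_{E_0},h_1(\eta_{X_1}),\dots,h_k(\eta_{X_k})\big)\mid\eta\in L_\nu\big\}.$$

*Step 2: the central part.* We have $\|h_i(\theta)\|^2=\sum_{x\in X_i}\omega_x\theta_x^2$ for some $\omega_x\ge0$. This is Lemma 6 for $|X_i|=3$, and it is obvious for $|X_i|\le1$.

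So the map $(\sqrt{\omega_x}\,\theta_x)_{x\in X_i}\mapsto h_i(\theta)$ is a well-defined isometry on a subspace of $\mathbb R^{X_i}$. Extend it by zero on the orthogonal complement, and call its matrix $U_i$. The columns of $U_i$ have norm at most $1$.

Let $U:=\operatorname{diag}(I,U_1,\dots,U_k)$. Let $V$ be the space $L_\nu$, scaled by $D_0$ on $E_0$ and by $\sqrt{\omega_x}$ on the shared elements. Then $U$ maps $V$ isometrically onto $V_0$, so $\Pi_{V_0}=U\Pi_VU^T$.

Define $b_j:=a_j$ for $j\in E_0$, and $b_x:=\|a_{E_i}\|$ for $x\in X_i$. Then $|U|^Ta\le b$, whence $a^T|\Pi_{V_0}|a\le b^T|\Pi_V|b$.

Let $H$ be the entropy of the probability vector formed by the numbers $a_j^2$ for $j\in E_0$ and $\|a_{E_i}\|^2$ for $i\ge1$. Each of these numbers occurs at most three times as some $b_x^2$. So

$$\|b\|^2\le3,\qquad\sum_xb_x^2\ln(3/b_x^2)\le3H+3\ln3.$$

Discard the coordinates with $\omega_x=0$, on which $V$ vanishes. What remains is a positively scaled basic space, and (10) gives

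$$a^T|\Pi_{V_0}|a\le68(3H+7). \tag{11}$$

*Step 3: the branches.* For nonempty $E_i$ with $i\ge1$, the induction hypothesis gives

$$a_{E_i}^T|\Pi_{V_i}|a_{E_i}\le68\big(3\operatorname{Ent}(a_{E_i})+7(\log(2n)-1)\|a_{E_i}\|^2\big).$$

Add these inequalities to (11) and use the chain rule $\operatorname{Ent}(a)=H+\sum_{i\ge1}\operatorname{Ent}(a_{E_i})$. □

**Remark 1.** The order $\log n$ is best possible. Let $\Pi$ project onto the circulations of a cubic graph with $n$ edges and girth $g=\Omega(\log n)$. Each row of $\Pi$ is a circulation, so $\sum_j|\Pi_{ij}|\ge g\,\Pi_{ii}$. The trace is at least $n/3$. Hence $\|\,|\Pi|\,\|\ge g/3$.

## 4 Linear programming issues

Consider

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0, \tag{12}$$

with $A\in\mathbb Q^{m\times n}$ and rational $b,c$. Put $N:=m+n$. Let $x^*$ be an optimal solution, not necessarily basic, and let $P$ be its support.

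*Support set invariancy* asks that the perturbed program have an optimal solution with support $P$. *Optimal partition invariancy* asks that the optimal partition $(\mathcal B,\mathcal N)$ stay the same; in this case we take $P=\mathcal B$. In both cases, the maximal tolerance is the supremum of the tolerances that preserve the invariancy.

### 4.1 Objective function coefficients

Take $L:=\ker A$, and let $Z$ be the complement of $P$. By complementary slackness, $K$ is the set of cost vectors for which $x^*$ is optimal. It is also the support set invariancy region [13].

The optimal partition invariancy region is

$$\{A^Ty+s\mid s_{\mathcal B}=0,\ s_{\mathcal N}>0\}.$$

This is the relative interior of $K$, and it contains $c$. If a box centered at $c$ lies in $K$, then every smaller homothetic copy with the same center lies in the relative interior. So for both invariancies the maximal tolerance is the number $\delta^*$ of Section 2.

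**Example 1.** Minimize $x_1+x_2+x_3+x_4$ subject to $x_1+x_2-x_3-x_4=0$, $x\ge0$, with all rates equal to $1$. The unique optimum is $x^*=0$.

Each of the four bases has a nonbasic variable with zero reduced cost, and each gives tolerance zero. In contrast, $s^0=c$ and $s^i=e_i$ solve (2) with all $t_i=1$. The direction $z=(1,0,1,0)^T$ in (1) shows that no larger tolerance is admissible. Thus $\delta^\circ=\delta^*=1$.

### 4.2 Right-hand side coefficients

A change of the right-hand side does not affect dual feasibility. For both invariancies the region is therefore $\{A_Px\mid x>0\}$. This is the relative interior of the cone $\{A_Px\mid x\ge0\}$, and it contains $b$. As above, we may pass to the closed cone.

Let $L$ be the row space of $(I\ \ A_P)$, and let $Z$ index its last $|P|$ coordinates. Then $(\beta,0)\in K$ if and only if $\beta=A_Px$ for some $x\ge0$. So Section 2 applies, with the nominal vector $(b,0)$ and the rates $(b^\Delta,0)$.

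### 4.3 The approximation guarantee

**Theorem 5.** *Suppose that $A$ arises by appending at most $r$ arbitrary rows and columns to a matrix $A_0$ of one of the following types:*

*(a) $A_0$ is totally unimodular;*

*(b) $A_0$ has at most two nonzero entries in each column;*

*(c) $A_0=(F\ \ I)$, where $F$ has at most two nonzero entries in each row.*

*Consider support set or optimal partition invariancy for (12), with arbitrary nonnegative rational rates on the costs or on the right-hand sides. Then the value $\delta^\circ$ of (3) is computable in polynomial time, and the maximal tolerance satisfies*

$$\delta^\circ\le\delta^*\le O\big((\log N+\sqrt r)\log^{3/2}N\big)\,\delta^\circ.$$

*The implied constant is absolute, and $A_0$ need not be known.*

*Proof.* We first show that the row space of $(I\ \ A_0)$ has localization constant $O(\log N)$. For (a) this is Theorem 4, and for (b) it is Theorem 2. For (c), the row space of $A_0$ is the orthogonal complement of that of $(I\ \ {-F^T})$, to which Theorem 2 applies. The row space of $(I\ \ A_0)$ arises from that of $A_0$ by duplicating coordinates, so Lemma 1 gives the claim.

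By Lemma 1, $\lambda(\ker(I\ \ A_0))=O(\log N)$ as well. The matrix $(I\ \ A)$ arises from $(I\ \ A_0)$ by appending at most $r$ columns and then at most $r$ rows. The first operation passes from the kernel, padded with zeros, to a space containing it. The second passes to a subspace. Each changes the dimension by at most $r$. Hence

$$\lambda(\ker(I\ \ A))=O(\log N+\sqrt r).$$

The space of Section 4.1 is a section of $\ker(I\ \ A)$. The space of Section 4.2 is a restriction of its orthogonal complement. Lemma 1 and Theorem 1 complete the proof. □

**Remark 2.** The conditions on costs and on right-hand sides are independent. If both are perturbed, the maximal tolerance is the smaller of the two, and the same guarantee holds.

Theorem 1 also approximates the whole set $\mathcal T$, so the rates need not be fixed in advance. For instance, maximizing the geometric mean of selected radii over $\mathcal T^\circ$ is a convex problem. Its optimum is within the same factor of the best admissible value.

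### 4.4 Complexity

Let $G$ be a graph with capacities $u_{ij}\ge0$ on its edges and demands $w_{ij}\ge0$ on pairs of vertices, not all zero. The *sparsest cut value* is the least ratio of the capacity of a cut to the demand it separates, over the cuts that separate positive demand.

**Theorem 6.** *From such an instance one can construct in polynomial time a program (12), whose matrix is of both types (a) and (c), together with an optimal solution and cost rates. The maximal cost tolerance for support set invariancy equals the sparsest cut value. For an infinite family of these programs, $\delta^*\ge\Omega(\log N)\,\delta^\circ$ and $0<\delta^*<\infty$.*

*Proof.* Introduce a variable $\pi_i$ for each vertex, except that $\pi_1$ is the constant $1$. For each edge $f$ introduce $y_f$, and for each end $i$ of $f$ introduce $s_{f,i}$. For each pair $i<j$ introduce $p_{ij}$. All variables are nonnegative, and the program is

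$$\min\ \sum_{f=ij}u_{ij}(s_{f,i}+s_{f,j})\ \text{ subject to }\ \pi_i-y_f+s_{f,i}=0,\quad\pi_j-\pi_i+p_{ij}=1.$$

The matrix is $(F\ \ I)$, where the nonzero entries of each row of $F$ are at most one $1$ and at most one $-1$. It is therefore totally unimodular. The point with $s=0$ and all other variables equal to $1$ is optimal. Give the cost of $p_{ij}$ the rate $w_{ij}$, and all other costs the rate $0$.

A vector of $C$ is determined by $\pi$ with $\pi_1=0$ and by values $y_f\ge\max(\pi_i,\pi_j)$ for $f=ij$. It has $p_{ij}=\pi_i-\pi_j$. For fixed $\pi$, its least cost is $\sum u_{ij}|\pi_i-\pi_j|$. By (1),

$$\delta^*=\inf_\pi\frac{\sum u_{ij}|\pi_i-\pi_j|}{\sum w_{ij}|\pi_i-\pi_j|},$$

where the infimum is over $\pi$ with positive denominator. The numerator and the denominator are the integrals over $\tau$ of the capacity and the demand of the cut $\{i\mid\pi_i>\tau\}$. So the infimum is attained at a cut.

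For the last claim we use the example of Leighton & Rao [16]. Let $G$ be a cubic expander on $k$ vertices, with unit capacities and unit demands on all pairs. Then $N=\Theta(k^2)$ and $\delta^*=\Theta(1/k)$.

In Lemma 2, let $z$ be given by $\pi=0$ and $y_f=1$ for all $f$. Its $s$-entries equal $1$, and its cost is $3k$. For the coordinate $p_{ij}$, take the vector of $L$ given by

$$\pi_l=\operatorname{dist}(l,j)-\operatorname{dist}(1,j),$$

with $y_f$ the larger value of $\pi$ at the ends of $f$. Its $s$-entries lie in $\{0,1\}$, and its $p_{ij}$-entry is $\operatorname{dist}(i,j)$. For the other coordinates take the zero vector. Lemma 2 gives

$$\delta^\circ\le\frac{3k}{\sum_{i<j}\operatorname{dist}(i,j)}=O\Big(\frac1{k\log k}\Big).\qquad\square$$

**Remark 3.** Under the Unique Games Conjecture, the sparsest cut value is NP-hard to approximate within every constant factor [8, 14]. The recent preprint [20] gives this unconditionally, even for unit demands. By Theorem 6, these statements carry over to the maximal tolerance of totally unimodular programs. For unit demands the rates lie in $\{0,1\}$.

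We have not determined the exact power of the logarithm. For totally unimodular programs, the worst-case loss of (3) lies between $\Omega(\log N)$ and $O(\log^{5/2}N)$.
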